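\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined,noend]{algorithm2e}
\usepackage{booktabs}
\newtheorem{fact}{Fact}
\newcommand{\dv}{\mathit{div}}
\DontPrintSemicolon

\begin{document}
\pagestyle{plain}
\title{Streaming robust max-min diversification without separation assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Robust max-min diversification asks for $k$ points of a metric dataset of size $n$ that are as far apart as possible and include none of $z$ outliers, namely the $z$ points farthest from their $t$-th nearest neighbor. The known streaming algorithms take $t=1$ and assume that every outlier is isolated by more than the optimal diversity. We determine what can be achieved on arbitrary data. With sublinear memory and a constant number of passes, a finite approximation ratio is attainable if and only if $t\ge z$. In general, one can compete with the best $k+\lfloor z/(t+1)\rfloor$ inliers, and with no fewer. Our deterministic algorithms do so in every metric space, with memory independent of $n$, and never return an outlier, although naming even one outlier requires linear memory. They attain ratio $4+\varepsilon$ in two passes and time linear in $n$, and ratio $3+\varepsilon$ in three passes. Both ratios are optimal. For $t=z\ge2$, the threshold is infinite for one pass, $4$ for two passes, and $3$ for any larger constant number. It stays at $4$ for polynomial-time algorithms unless $\mathrm{NP}=\mathrm{RP}$, even though ratio $2$ is easy when the input fits in memory. For bounded doubling dimension we obtain ratio $2+\varepsilon$ in two passes, or in one pass with a small tolerance on the outlier threshold.
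\end{abstract}

\section{Introduction}

Given a set $X$ of $n$ points in a metric space, \emph{max-min diversification} asks for $k$ points whose minimum pairwise distance, or \emph{diversity}, is largest. The farthest-first algorithm GMM \cite{Gonzalez} gives a $2$-approximation, and no better ratio is possible in polynomial time unless $\mathrm P=\mathrm{NP}$ \cite{Ravi}. Since the objective rewards isolated points, it tends to select noise. Amagata \cite{Amagata} therefore introduced a robust version, in which the $z$ points with the largest nearest-neighbor distance are declared outliers and may not be selected. This rule is the case $t=1$ of the standard definition of Ramaswamy, Rastogi and Shim \cite{RRS}, which scores a point by the distance to its $t$-th nearest neighbor. We consider every $t$.

With quadratic time and the whole dataset in memory, the robust problem is easy: compute all scores, delete the outliers, and run GMM. The more economical algorithms in the literature rely on a \emph{separation assumption}, which ties the scores of the outliers to the unknown optimum. They also share a plan, which is to find the outliers and then work on the remaining points. This paper asks what is possible with no assumption on the data. In that setting the outliers cannot be found in small memory, so a different plan is needed.

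\subsection{Previous work}

Let $\ell_k^*$ be the optimal diversity of $k$ inliers. For $t=1$, Amagata \cite{Amagata} gives a sequential $2$-approximation in time $O((k+z)n)$, provided that all outliers have score greater than $\ell_k^*$. Pietracaprina, Pucci and Zanon \cite{PPZ}, whose work is our starting point, also require a gap of order $\varepsilon\ell_k^*$ between the scores of outliers and inliers. They obtain a one-pass $(2+\varepsilon)$-approximation with memory $(k+z)\cdot O(1/\varepsilon)^D$, where $D$ is the doubling dimension. This extends the coreset approach developed in \cite{CPPU} for data without outliers.

We use several known ideas. Algorithms for outlier mining dismiss a point once $z$ larger scores have been seen \cite{RRS,Bay}. Jiang and Zhou \cite{JZ} use scores with $t$ of order $z$ to remove outliers for clustering, assuming that the optimal clusters are large. Like them, we exploit the fact that more than $z$ points must include an inlier. Cascades of greedy solutions appear in deletion-robust summarization \cite{MKK}, and our way of running staggered guesses of a radius comes from streaming $k$-center \cite{MK,Guha}.

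\subsection{Our contribution}

Let $q=\lfloor z/(t+1)\rfloor$. Our algorithms return $k$ points and are measured against the best set of $k+q$ inliers. For $t\ge z$ we have $q=0$, so this is exactly the robust problem. For $t<z$ the relaxation is unavoidable: against the best $k+q-1$ inliers, every finite ratio requires memory linear in $n$. Specifically, we provide the following results.

\begin{itemize}
\item Deterministic algorithms for arbitrary metrics that return only inliers, using memory $O((k+z)t^2)$ for fixed $\varepsilon$. The ratio is $4+\varepsilon$ with two passes and time linear in $n$ (Theorem~\ref{thm:two}). It is $3+\varepsilon$ with three passes and an exhaustive search on a coreset (Theorem~\ref{thm:three}). For $t=1$, ratio $3+\varepsilon$ is attainable in polynomial time and memory $O(kz)$ (Theorem~\ref{thm:tone}).
\item A two-pass $(2+\varepsilon)$-approximation for bounded doubling dimension (Theorem~\ref{thm:dbltwo}). One randomized pass suffices if the returned points may exceed the largest inlier score by a factor $1+O(\varepsilon)$ (Theorem~\ref{thm:dblone}).
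\item Matching lower bounds for randomized algorithms (Theorems~\ref{thm:lb}--\ref{thm:twopass}). They show, in particular, that with exact exclusion of outliers no single pass can work without some assumption such as that of \cite{PPZ}.
\end{itemize}

Table~\ref{tab} summarizes the case $t=z$. Its last entry is due to the two resources jointly: polynomial time alone allows ratio $2$, and small memory alone allows $3$, but together they allow only $4$. The same argument shows that $4$ is the threshold for sequential algorithms running in truly subquadratic time.

\begin{table}[t]
\centering
\caption{Optimal ratios in general metrics, up to an additive $\varepsilon$, for $t=z\ge2$ and memory $n^{1-\Omega(1)}\mathrm{poly}(k,z)$. The starred lower bound assumes $\mathrm{NP}\ne\mathrm{RP}$.}
\label{tab}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c}
\toprule
Number of passes & $1$ & $2$ & any constant $\ge3$\\
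\midrule
Unrestricted time & $\infty$ & $4$ & $3$\\
Polynomial time & $\infty$ & $4$ & $4^*$\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent
\textbf{Organization of the paper.} Section~\ref{sec:prelim} defines the problem and shows how inliers can be certified. Sections~\ref{sec:general} and~\ref{sec:doubling} give the algorithms for general and doubling metrics, and Section~\ref{sec:lower} proves the lower bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem definition}

The input is a stream $X$ of $n$ distinct points from a metric space with distance $d$, together with integers $k\ge2$ and $z,t\ge1$. We write $\Delta$ for the ratio between the largest and the smallest distance in $X$. The diversity $\dv(S)$ of a set $S$ is its minimum pairwise distance, and $\dv_j(Y)$ is the largest diversity of a $j$-subset of $Y$. A set is \emph{$r$-separated} if all its pairwise distances exceed $r$. Recall that GMM$(Y,k)$ returns $k$ points of $Y$ with diversity at least $\dv_k(Y)/2$, in time $O(k|Y|)$ \cite{Ravi}.

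The \emph{score} $\rho(x)$ is the distance from $x$ to its $t$-th nearest point in $X\setminus\{x\}$. Let $\Gamma(x)$ consist of $x$ and its $t$ nearest points. Thus $\Gamma(x)$ has $t+1$ points, all within distance $\rho(x)$ of $x$. We rank the points by decreasing score, breaking all ties by arrival order. The first $z$ points form the set $X_{out}$ of \emph{outliers}, and the others form the set $X_{in}$ of \emph{inliers}. Throughout,
\[
q=\left\lfloor\frac{z}{t+1}\right\rfloor,\qquad \ell=\dv_{k+q}(X_{in}),
\]
and $O$ is a set of $k+q$ inliers with diversity $\ell$. We assume $n>\max\{t,k+q+z\}$.

\begin{definition}
A \emph{$c$-approximate solution} is a set of $k$ inliers with diversity at least $\ell/c$.
\end{definition}

In the upper bounds, a point, a distance or a counter takes one unit of memory.

\subsection{Certified inliers}

Our algorithms compute the scores of a small set $E$ and set aside its $z$ highest ranked points. These need not be the outliers. However, the next lemma shows that any inlier set aside by mistake lies in a dense spot.

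\begin{lemma}\label{lem:cert}
Let $E\subseteq X$ be such that every point of $X\setminus E$ has score at most $R$. Let $B$ consist of the $\min\{z,|E|\}$ highest ranked points of $E$, and let $C=E\setminus B$. Then $C\subseteq X_{in}$, and every inlier in $B$ has score at most $R$.
\end{lemma}
\begin{proof}
A point of $C$ is outranked by $z$ points, so it is an inlier. If $B$ contains an inlier $o$, then some outlier $x$ is not in $B$. It is not in $C$ either. Hence $x\notin E$, and $\rho(o)\le\rho(x)\le R$. \qed
\end{proof}

We call the points of $C$ \emph{certified}. The following fact explains the role of $q$.

\begin{fact}\label{fact:count}
Let $B,C\subseteq X$ with $|B|\le z$, and let $s<\ell/2$. Suppose that every inlier has, within distance $s$, either a point of $C$ or $t+1$ points of $B$. Then $|C|\ge k$ and $\dv_k(C)\ge\ell-2s$.
\end{fact}
\begin{proof}
The balls of radius $s$ around the points of $O$ are disjoint, so at most $q$ of them contain $t+1$ points of $B$. Take one point of $C$ from each of $k$ other balls. \qed
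\end{proof}

\section{Streaming algorithms for general metrics}\label{sec:general}

The algorithms of this section share a first pass, which stores a set $E_0$ such that every other point has several stored points nearby. The later passes only compute scores.

\subsection{The first pass}

Fix $\varepsilon\in(0,1]$ and an integer $m\ge t+1$, and set
\[
\eta=\varepsilon/9,\quad h=\lceil\log_{1+\eta}(1+1/\eta)\rceil,\quad \Lambda=(1+\eta)^h,\quad M=m(k-1)+z+1.
\]
If $n<M$, we store $X$ and run GMM on $X_{in}$. Otherwise, let $d_0$ be the minimum distance among the first $M$ points. The \emph{guesses} are the numbers $(d_0/\Lambda)(1+\eta)^i$ for integers $i\ge0$.

We feed the whole stream to $h$ \emph{instances}. Each has a radius $r$, initially one of the $h$ smallest guesses, and $m$ disjoint $r$-separated \emph{layers} $L_1,\dots,L_m$, initially empty. To \emph{place} a point $x$, an instance adds it to the first layer that has no point within distance $r$ of $x$. If there is no such layer, $x$ is discarded. An instance \emph{overflows} when it holds $M$ points, and it then rebuilds its layers with radius $\Lambda r$ (see Algorithm~\ref{alg:insert}). Two global variables record the largest radius $w$ at which an overflow has occurred, initially $0$, and the corresponding layers $W$.

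\begin{algorithm}[t]
\caption{\textsc{Insert}$(x)$, executed by every instance}\label{alg:insert}
place $x$\;
\While{$|L_1|+\dots+|L_m|=M$}{
 \lIf{$r>w$}{$w\gets r$; $W\gets(L_1,\dots,L_m)$}
 $T\gets L_1\cup\dots\cup L_m$; empty all layers; $r\gets\Lambda r$\;
 \lForEach{$y\in T$}{place $y$}
}
\end{algorithm}

Every initial radius is less than $d_0$, so every instance overflows at least once. Each guess belongs to the sequence of radii of exactly one instance. For an instance with radius $r$, we write
\[
R=\frac{\Lambda r}{\Lambda-1},\qquad\text{so that}\qquad r\le R\le(1+\eta)r .
\]

\begin{lemma}\label{lem:layers}
Every point discarded by an instance is within distance $R$ of some point of each layer of that instance.
\end{lemma}
\begin{proof}
The claim holds when the point is discarded, and layers only grow between rebuilds. Consider a rebuild from radius $r$ to $\Lambda r$, and a point $x$ discarded before it. Let $p_1,\dots,p_m$ be points within distance $R$ of $x$, one from each old layer. Their pairwise distances are at most $2R\le\Lambda r$, because $\Lambda\ge3$. If all of them survive, they therefore lie in $m$ different new layers. Otherwise, some $p_j$ is discarded, and each new layer has a point within distance $\Lambda r$ of $p_j$. In both cases, each new layer has a point within distance $R+\Lambda r=\Lambda R$ of $x$. \qed
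\end{proof}

Let $E_0$ be the set of at most $(h+1)M$ points held by $W$ and by the instances at the end of the pass. By Lemma~\ref{lem:layers}, Lemma~\ref{lem:cert} applies to any $E\supseteq E_0$, with the value $R$ of any instance. Let $B$ and $C$ be as in that lemma. At least $m(k-1)+1$ points of $W$ are certified, so one layer of $W$ contains $k$ certified points. They have diversity greater than $w$, and we call them the \emph{fallback}.

Each instance may also propose \emph{candidates}, which are $r$-separated $k$-subsets of $C$. The next lemma reduces the analysis to a single instance.

\begin{lemma}\label{lem:scale}
Let $c\ge2$ and $v>0$. Suppose that every instance with $cR<v$ proposes a candidate and satisfies $\dv_k(C)\ge v-cR$. Then the best set among the fallback, the candidates and GMM$(C,k)$ has diversity at least $v/(c(1+\eta)^2)$.
\end{lemma}
\begin{proof}
If $v\le c(1+\eta)^2w$, the fallback suffices. Otherwise, let $g$ be the largest guess with $c(1+\eta)g<v$. Then $g>w$ and $g\ge v/(c(1+\eta)^2)$. The instance that owns $g$ never overflowed at $g$, so its final radius is either $g$ or at most $g/\Lambda$. In both cases $cR<v$. In the first case, its candidate has diversity greater than $g$. In the second case, $R\le g/(\Lambda-1)\le\eta g$. Thus $\dv_k(C)\ge v-c\eta g\ge v/(1+\eta)$, and GMM attains at least half of this value. \qed
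\end{proof}

\subsection{Two passes}

Algorithm~\ref{alg:two} builds a separate candidate from each layer. The points of one layer are already separated from each other, and an averaging argument shows that some layer loses little to $B$.

\begin{algorithm}[t]
\caption{\textsc{TwoPass}$(X,k,z,t,\varepsilon)$}\label{alg:two}
Pass 1: compute $E_0$ with $m=t+1$\;
Pass 2: compute $\rho(x)$ and $\Gamma(x)$ for every $x\in E_0$\;
$B\gets$ the $z$ highest ranked points of $E_0$; $C\gets E_0\setminus B$\;
\ForEach{instance and each $j\in\{1,\dots,m\}$}{
 extend $L_j\setminus B$ greedily to a maximal $r$-separated set $S_j\subseteq C$\;
 \lIf{$|S_j|\ge k$}{propose $k$ points of $S_j$}
}
\Return{the best set among the fallback, the candidates and GMM$(C,k)$}\;
\end{algorithm}

\begin{theorem}\label{thm:two}
On every input, \textsc{TwoPass} returns a $(4+\varepsilon)$-approximate solution. It uses memory $O(hMt)$ and time $O(hMn+hM^2(h+\log\Delta))$, where $M=O(kt+z)$ and $h=O(\varepsilon^{-1}\log(2/\varepsilon))$.
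\end{theorem}
\begin{proof}
All returned points are certified. Fix an instance with $4R<\ell$. For $o\in O$, let $b(o)$ be the number of points of $B$ within distance $2R$ of $o$. These balls are disjoint, so $\sum_{o\in O}b(o)\le z$. Say that index $j$ \emph{misses} $o$ if $S_j$ has no point within distance $2R$ of $o$. We claim that at most $b(o)$ indices miss $o$.

This is trivial if $b(o)\ge t+1$. Otherwise, there is a point $y\notin B$ with $d(o,y)\le R$. Indeed, if $o\notin B$ we take $y=o$. If $o\in B$, then $\rho(o)\le R$ by Lemma~\ref{lem:cert}, and we take $y\in\Gamma(o)\setminus B$. If $y\in C$, every $S_j$ has a point within distance $r$ of $y$ by maximality, so no index misses $o$. If $y\notin C$, then $y\notin E_0$, and by Lemma~\ref{lem:layers} each layer $L_j$ has a point $p_j$ within distance $2R$ of $o$. Index $j$ can miss $o$ only if $p_j\in B$. This proves the claim.

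Consequently, one of the $t+1$ indices misses at most $q$ points of $O$. For this index, $S_j$ meets at least $k$ of the disjoint balls. Hence the instance proposes a candidate, and $\dv_k(C)\ge\ell-4R$. Lemma~\ref{lem:scale} with $c=4$ and $v=\ell$ gives ratio $4(1+\eta)^2\le4+\varepsilon$.

The memory is dominated by the sets $\Gamma(x)$. Apart from rebuilds, each pass takes $O(hM)$ amortized time per point, if the $t$ nearest points are maintained by linear-time selection on a buffer of size $2t$. A rebuild takes time $O(M^2)$. Once $r$ reaches the diameter of $X$, an instance holds at most $m<M$ points, so it rebuilds $O(1+\log\Delta)$ times. Finally, each of the $hm$ greedy extensions takes time $O(hMk)$ if it is stopped at $k$ points, and $mk=O(M)$. \qed
\end{proof}

The same algorithm automatically does better on the inputs considered in \cite{Amagata,PPZ}.

\begin{corollary}
If every outlier has score greater than $\dv_k(X_{in})$, then \textsc{TwoPass} returns $k$ inliers with diversity at least $\dv_k(X_{in})/(2+\varepsilon)$.
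\end{corollary}
\begin{proof}
Let $v=\dv_k(X_{in})$ and fix an instance with $2R<v$. A discarded point and the $t+1$ points that Lemma~\ref{lem:layers} provides for it all have score at most $2R$, so they are inliers. Hence $B=X_{out}$, and every inlier is within distance $R$ of $S_1$. It follows that $|S_1|\ge k$ and $\dv_k(C)\ge v-2R$. Apply Lemma~\ref{lem:scale} with $c=2$. \qed
\end{proof}

\subsection{Three passes}

A further pass lets us certify the neighbors of the points that were set aside. Run the two passes of Algorithm~\ref{alg:two}, and let $B_0$ consist of the $z$ highest ranked points of $E_0$. In the third pass, compute the scores of all points of
\[
E=E_0\cup\bigcup_{b\in B_0}\Gamma(b).
\]
Define $B$ and $C$ from $E$ as in Lemma~\ref{lem:cert}. Observe that $B\cap E_0\subseteq B_0$, so $\Gamma(b)\subseteq E$ for every $b\in B\cap E_0$.

\begin{theorem}\label{thm:three}
On every input, three passes and memory $O(h(k+z)t^2)$ suffice to compute a set $C\subseteq X_{in}$ with $\dv_k(C)\ge\ell/(3+\varepsilon)$. Exhaustive search in $C$ then yields a $(3+\varepsilon)$-approximate solution.
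\end{theorem}
\begin{proof}
Consider the instance that owns the guess $(1+\eta)w$. It never overflowed at this guess, so $R\le(1+\eta)^2w$. Every inlier $o\notin C$ has $t+1$ points of $E$ within distance $R$. If $o\notin E_0$, this follows from Lemma~\ref{lem:layers}. Otherwise $o\in B\cap E_0$, so $\Gamma(o)\subseteq E$, and $\rho(o)\le R$ by Lemma~\ref{lem:cert}. Either one of these $t+1$ points is in $C$, or all are in $B$.

By Fact~\ref{fact:count}, $\ell\le\dv_k(C)+2R$, an inequality which is trivial when $\ell\le2R$. The fallback shows that $w<\dv_k(C)$. Therefore
\[
\ell\le\bigl(1+2(1+\eta)^2\bigr)\dv_k(C)\le(3+\varepsilon)\dv_k(C).
\]
The third pass stores $t$ distances for each of at most $zt$ new points, which gives the memory bound. \qed
\end{proof}

Theorem~\ref{thm:np} will show that this ratio cannot, in general, be reached in polynomial time and small memory. The case $t=1$ is an exception.

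\begin{theorem}\label{thm:tone}
For $t=1$, a $(3+\varepsilon)$-approximate solution can be computed deterministically in three passes, memory $O(hkz)$ and polynomial time.
\end{theorem}
\begin{proof}
Run the three passes with $m=z+1$. Each instance then proceeds as follows. It takes a layer disjoint from $B$ and extends it to a maximal $r$-separated set $S\subseteq C$. An inlier at distance greater than $R$ from $S$ is in $E_0$ by Lemma~\ref{lem:layers}, and is not in $C$ by maximality. By Lemma~\ref{lem:cert}, it belongs to
\[
U=\{b\in B\cap E_0:\rho(b)\le R\}.
\]
For $b\in U$, let $\nu(b)\in E$ be its nearest neighbor. Consider the graph on $B$ whose edges are the pairs $\{b,\nu(b)\}$ with $b\in U$ and $\nu(b)\in B$. A minimal edge cover of its non-isolated vertices partitions them into stars, each with at least two points and diameter at most $2R$. Among the points of $U$ outside the stars, form a maximal family of disjoint pairs at distance at most $3R$. Let $U'$ be the set of points of $U$ left over.

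The set $U'$ is $3R$-separated, so $Y=\{\nu(b):b\in U'\}$ is an $r$-separated subset of $C$. Hence the graph joining the points of $S\cup Y$ at distance at most $r$ is bipartite. The instance computes a maximum independent set of this graph by bipartite matching, and proposes $k$ of its points if there are that many.

Suppose that $3R<\ell$. There are at most $\lfloor z/2\rfloor=q$ stars and pairs, and each contains at most one point of $O$. Each of the at least $k$ other points of $O$ is within distance $R$ of $S\cup Y$. Thus $S\cup Y$ contains $k$ points with diversity at least $\ell-2R>r$. Lemma~\ref{lem:scale} applies with $c=3$ and $v=\ell$. The memory bound follows from $M=k(z+1)$. \qed
\end{proof}

\section{Streaming algorithms for doubling metrics}\label{sec:doubling}

Suppose now that $X$ has doubling dimension $D$, that is, every ball can be covered by $2^D$ balls of half its radius. We use procedure \textsc{StreamingCoreset} of \cite{PPZ}, with $k+q$ in place of $k$ and with its parameter $\delta$ set to $1/2$. A \emph{cell} is the set of points that share a proxy. The following properties are Theorem~3, Fact~3 and Lemma~5 of that paper. Their proofs use neither the separation assumption nor the rule that selects the outliers.

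\begin{fact}\label{fact:cells}
For $\varepsilon'\in(0,1)$, a deterministic one-pass algorithm with memory $O(P)$ implicitly maintains a partition of the points seen into at most $P=O((k+z)(80/\varepsilon')^D)$ cells. A new point joins a cell or opens one, and existing cells can only merge. At the end, the algorithm knows a bound $R\le\varepsilon'\ell$ on the diameter of every cell. It does not need to know $D$.
\end{fact}

For any $\mu$, we can also maintain the size of each cell and $\mu$ of its points (all of them, if it has fewer). Let $E$ be the set of these stored points.

\begin{theorem}\label{thm:dbltwo}
For $\varepsilon\in(0,1]$, a $(2+\varepsilon)$-approximate solution can be computed deterministically in two passes, polynomial time and memory $O((k+z)t^2(960/\varepsilon)^D)$.
\end{theorem}
\begin{proof}
Take $\varepsilon'=\varepsilon/12$ and $\mu=t+1$. Every point outside $E$ has $t+1$ points of $E$ within distance $R$. Compute the scores of $E$ in the second pass, and define $B$ and $C$ as in Lemma~\ref{lem:cert}. An inlier $o\in B$ has $\rho(o)\le R$. Whether or not $\Gamma(o)\subseteq E$, it therefore has $t+1$ points of $E$ within distance $2R$. Fact~\ref{fact:count} gives $\dv_k(C)\ge\ell-4R\ge(1-\varepsilon/3)\ell$. Hence GMM$(C,k)$ has diversity at least $(1/2-\varepsilon/6)\ell\ge\ell/(2+\varepsilon)$. \qed
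\end{proof}

In one pass, scores can only be estimated. The next algorithm obtains a small relative error for all points away from the large cells, however small their scores are. From a large cell it takes a random point. Let $\tau$ be the largest score of an inlier.

\begin{theorem}\label{thm:dblone}
For $\varepsilon,\delta\in(0,1]$, a randomized one-pass polynomial-time algorithm returns $k$ points with diversity at least $\ell/(2+\varepsilon)$. With probability at least $1-\delta$, all of them have score at most $(1+\varepsilon)^2\tau$. The memory is $O((k+z)(t+kz/\delta)(3840/\varepsilon^2)^D)$.
\end{theorem}
\begin{proof}
Take $\varepsilon'=\varepsilon^2/48$ and $\mu=\max\{t+1,\lceil kz/\delta\rceil\}$, and let $a=R/\varepsilon$. In addition to $E$, which is chosen deterministically, maintain a uniformly random \emph{sample} point of each cell. Call a cell \emph{large} if it has more than $\mu$ points.

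For $x\in E$, let $u(x)$ be the distance to its $t$-th nearest point in $E\setminus\{x\}$. An unstored point has $t+1$ stored points within distance $R$, so
\[
\rho(x)\le u(x)\le\rho(x)+R .
\]
Call $x\in E$ \emph{reliable} if $u(x)\ge a+R$, or if $x$ is farther than $a+2R$ from all stored points of large cells. A reliable point satisfies $u(x)\le(1+\varepsilon)\rho(x)$. Indeed, if $u(x)\ge a+R$ then $\rho(x)\ge R/\varepsilon$. Otherwise, all unstored points are farther than $a+R>u(x)$ from $x$, so $u(x)=\rho(x)$.

Let $\theta$ be the $(z+1)$-st largest value of $u$ on the reliable points, or $0$ if there are at most $z$ of them. Let $A$ consist of the reliable points with $u(x)\le(1+\varepsilon)\theta$, and let $B$ consist of the other reliable points. Then $|B|\le z$. If $\theta>0$, then $z+1$ points have score at least $\theta/(1+\varepsilon)$, so $\theta\le(1+\varepsilon)\tau$. Thus all points of $A$ have score at most $(1+\varepsilon)^2\tau$.

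Let $C$ consist of $A$ and one stored representative of each large cell. Every point of $X\setminus B$ is within distance $a+3R$ of $C$. Now let $o\in B$ be an inlier, and suppose that $\rho(o)\ge a+R$. Then $o$ and the $z$ outliers are all stored and reliable, so $\theta\ge\rho(o)\ge u(o)/(1+\varepsilon)$. This contradicts $o\in B$, and so $\rho(o)<a+R$. Hence either $\Gamma(o)\subseteq B$, or $o$ is within distance $2a+4R$ of $C$. Fact~\ref{fact:count} with $s=2a+4R\le\varepsilon\ell/8$ gives $\dv_k(C)\ge(1-\varepsilon/4)\ell$.

Run GMM$(C,k)$ and replace each selected representative by the sample of its cell. The resulting diversity is at least $(1/2-\varepsilon/8)\ell-2R\ge(1/2-\varepsilon/6)\ell\ge\ell/(2+\varepsilon)$. The selection does not depend on the samples, so each of the at most $k$ samples used is an outlier with probability at most $z/\mu\le\delta/k$. \qed
\end{proof}

In particular, for exact exclusion of the outliers in one pass it is enough that their scores exceed those of the inliers by a small factor. No relation between the scores and the optimum is needed.

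\section{Lower bounds}\label{sec:lower}

The bounds below hold for randomized algorithms that succeed with probability at least $2/3$. Memory is now measured in bits. Stream items are $O(\log n)$-bit names of points in a finite metric space, whose distances the algorithm may consult freely. We also consider sequential algorithms, which have unlimited memory but learn the metric only by evaluating distances. Asymptotic statements refer to inputs of at most $n$ points, with $n$ large in terms of $k$, $z$ and $t$.

Except in Theorem~\ref{thm:np}, we give the proofs for $k=2$. For larger $k$, add $k-2$ tight groups of $t+1$ points, very far from each other and from everything else. In each construction, a sufficiently diverse solution takes at most one point from each group, and hence at least two of the original points.

\subsection{Any number of passes}

The idea is to plant a few points, called \emph{flags}, which are useful for diversity, but whose status as outliers depends on an unrelated part of the input.

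Fix $\kappa\in(0,1/4]$. Our spaces are shortest-path metrics of weighted graphs on flags and \emph{core} points. Any two core points are joined by an edge. Its length is $1-\kappa$ if they are declared \emph{close}, $2-2\kappa$ if they are declared \emph{far}, and $1+\kappa$ otherwise. Edges at flags have length at least $1$. Every path with two or more edges thus has length at least $2-2\kappa$, so the distance between two core points is the length of their edge. A \emph{block} is a set of $t+1$ mutually close core points. We use two gadgets.

\begin{itemize}
\item The \emph{cluster gadget} has $q$ groups of $t+1$ flags, with unit edges inside each group. Every flag is joined to every core point by an edge of length $H\ge2$.
\item The \emph{graph gadget} of a graph $G$ on $z$ vertices has, for each vertex $v$, a block $Y_v$ and a flag $f_v$ joined to $Y_v$ by unit edges. For distinct non-adjacent $u$ and $v$, the points of $Y_u$ are far from those of $Y_v$. Thus $d(f_u,f_v)$ is $3+\kappa$ if $u$ and $v$ are adjacent, and $4-2\kappa$ otherwise.
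\end{itemize}

Either gadget has at most $z$ flags, each of score $1$. The rest of the core consists of $N$ \emph{slots}, each with a block and $z$ further points, called \emph{decoys}. Decoys may be close only to blocks of slots. An input contains the gadget, the blocks of some slots (at least one), and the decoys of some slots.

The input is \emph{off} if each of its decoys is close to one of its blocks. Then all core points have score $1-\kappa$, so \emph{all flags are outliers}. The input is \emph{on} if this condition fails exactly for the decoys of one slot. These $z$ decoys have score $1+\kappa$ and are the outliers, so \emph{all flags are inliers}.

\begin{lemma}\label{lem:switch}
There is a constant $c_0>0$ with the following property. Let $N$ be a multiple of $4$, and let an algorithm either make $p$ passes with $s$ bits, where $ps\le c_0N$, or evaluate at most $N^2/144$ distances. Then, for either gadget, there is an efficiently samplable distribution of on inputs such that every property of the output that has probability at most $1/3$ on each off input has probability at most $1/2$ under this distribution.
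\end{lemma}
\begin{proof}
Consider first a streaming algorithm, and let the decoys of each slot be close to the block of that slot. Alice and Bob hold sets $I,J\subseteq[N]$ of size $N/4$ with $|I\cap J|\le1$. Deciding with bounded error whether they intersect requires $\Omega(N)$ bits of communication, even with public randomness \cite{Razborov}. Alice streams the decoys of the slots in $I$. Bob streams the blocks of the slots outside $J$, followed by the gadget. The input is on if the sets intersect, and off otherwise.

Our distribution is that of a uniformly random intersecting pair. A public random permutation of $[N]$ turns any intersecting pair into a uniform one, and preserves disjointness. If the property had probability greater than $1/2$, a constant number of repetitions would therefore decide disjointness with $O(ps)$ bits. This is impossible for $c_0$ small enough.

Now consider an algorithm that evaluates $Q\le N^2/144$ distances. Include all blocks and decoys. Choose a uniformly random function $\varphi:[N]\to[N]$, and make the decoys of slot $j$ close to the block of slot $\varphi(j)$. This input is off. Obtain an on input by cancelling these close pairs for a uniformly random slot $j^*$. No other distance changes, so the two executions agree unless the off execution evaluates a cancelled pair.

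For a fixed slot $j$ and any $\beta>0$, the probability that $\varphi(j)$ is among the first $\lfloor\beta N\rfloor$ blocks compared with the decoys of $j$ is at most $\beta$. At most $Q/(\beta N)$ slots are compared with more blocks than that. The off execution is independent of $j^*$, so the executions differ with probability at most $\beta+Q/(\beta N^2)$. For $\beta=1/12$, this is at most $1/6$. \qed
\end{proof}

A correct diversification algorithm returns a flag with probability at most $1/3$ on each off input. Under the hypotheses of Lemma~\ref{lem:switch}, it follows that on a random on input
\begin{equation}\label{eq:flagfree}
\Pr[\text{the output is correct and contains no flag}]\ge\tfrac23-\tfrac12=\tfrac16 .
\end{equation}

\begin{theorem}\label{thm:lb}
Each of the following tasks requires $\Omega(n/(p(z+t)))$ bits in $p$ passes, and $\Omega(n^2/(z+t)^2)$ distance evaluations:
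\begin{enumerate}
\item for $t<z$ and any fixed $c\ge1$, returning $k$ inliers with diversity at least $\dv_{k+q-1}(X_{in})/c$;
\item for $z\ge q+2$ and any fixed $c<3$, returning a $c$-approximate solution;
\item returning one outlier.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $N=\Theta(n/(z+t))$, and suppose that the algorithm satisfies the hypotheses of Lemma~\ref{lem:switch}.

For the first task, use the cluster gadget with $H=2c$, noting that $q\ge1$. On an on input, a core inlier and one flag from each group show that $\dv_{q+1}(X_{in})\ge2c$. Core distances are at most $1+\kappa<2$, so every correct output contains a flag. This contradicts \eqref{eq:flagfree}.

For the second task, use the graph gadget of the complete graph, with $\kappa$ so small that $c(1+\kappa)<3$. On an on input, the $z\ge q+2$ flags show that $\ell>3$. There are no far pairs, so again every correct output contains a flag.

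For the third task, use the same gadget. The outliers are the flags on off inputs, and are decoys on on inputs. The property ``the output is a decoy'' then contradicts Lemma~\ref{lem:switch}. \qed
\end{proof}

The condition $z\ge q+2$ holds whenever $z\ge3$, and also when $z=2\le t$. Since $\dv_k\ge\dv_{k+q-1}$ for $q\ge1$, Theorems~\ref{thm:two} and~\ref{thm:lb} give the following dichotomy.

\begin{corollary}
Fix $k$, $z$ and $t$. Then $k$ inliers with diversity within a constant factor of $\dv_k(X_{in})$ can be found on all inputs, in $O(1)$ passes and memory $n^{1-\Omega(1)}$, if and only if $t\ge z$.
\end{corollary}

For polynomial-time algorithms we can say more. In the graph gadget, a good solution can be formed from flags or from an independent set. The first choice is safe only if the input is known to be on, which takes memory or distance evaluations. The second choice is NP-hard.

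\begin{theorem}\label{thm:np}
Let $c<4$ and $\gamma>0$. Consider the instances with $t=z$, or those with any fixed $t\ge3$. Unless $\mathrm{NP}=\mathrm{RP}$, they admit no polynomial-time $c$-approximation algorithm that makes $p$ passes with $s$ bits, where $ps\le n^{1-\gamma}\mathrm{poly}(k,z,t)$. Nor do they admit one that evaluates at most $n^{2-\gamma}\mathrm{poly}(k,z,t)$ distances.
\end{theorem}
\begin{proof}
Suppose that such an algorithm exists, and choose a rational $\kappa$ with $c(1+\kappa)<4-2\kappa$. Let $G$ be a graph on $z$ vertices with an independent set of size $k+q$. For $N$ a sufficiently large polynomial in $z$, the algorithm satisfies the hypotheses of Lemma~\ref{lem:switch} for the graph gadget of $G$. Sample an on input and run the algorithm on it, which takes time polynomial in $z$.

The flags of the independent set show that $\ell\ge4-2\kappa$, so a correct output has diversity greater than $1+\kappa$. If it contains no flag, its points are pairwise far. They then lie in blocks $Y_v$ whose vertices form an independent set of size $k$. By \eqref{eq:flagfree}, we find such a set with probability at least $1/6$, and we can verify it.

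If $t=z$, then $q=0$, and this places Independent Set in RP. For fixed $t\ge3$, we use the following theorem \cite{KMS17,KMS23}: for every $\xi>0$, it is NP-hard to distinguish graphs on $z$ vertices with independence number at least $(1-1/\sqrt2-\xi)z$ from those with independence number at most $\xi z$. Take $\xi=0.01$ and $k=\lceil0.02z\rceil$. As $q\le z/4$, for large $z$ we have $k+q\le0.28z<(1-1/\sqrt2-\xi)z$, while $k>\xi z$. Our procedure thus distinguishes the two cases with one-sided error. \qed
\end{proof}

Under the Unique Games Conjecture, $1-1/\sqrt2$ can be replaced by $1/2$ \cite{KR}, and the same proof covers $t=2$, where $q\le z/3$. For $t=1$ and $z\ge3$, the polynomial-time threshold is $3$, by Theorems~\ref{thm:tone} and~\ref{thm:lb}.

\subsection{One and two passes}

It remains to show that the algorithms of Section~\ref{sec:general} need all their passes.

\begin{theorem}\label{thm:onepass}
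For all $z,t\ge1$ and any fixed $c\ge1$, a one-pass $c$-approximation algorithm requires $\Omega(n/t)$ bits.
\end{theorem}
\begin{proof}
In the Index problem, Alice holds $I\subseteq[N]$ and Bob must decide whether his index $i$ belongs to $I$. A single message from Alice needs $\Omega(N)$ bits \cite{KNR}.

Let $H=2c$. Take groups $Q_0,\dots,Q_N$ of $t+1$ points each, with unit edges between all these points. Join $z$ flags to all of them by edges of length $H$. For each $j\in[N]$, join $z$ \emph{probes} to the points of $Q_j$ by edges of length $H-1/2$. Use the shortest-path metric. Alice streams $Q_0$ and the groups $Q_j$ with $j\in I$. Bob streams the flags and the probes of $i$.

Flags have score $H$, and points of the groups have score $1$. If $i\in I$, the probes have score $H-1/2$, so the flags are the outliers. If $i\notin I$, the probes have score $H+1/2$ and are the outliers. In this case the flags and a point of $Q_0$ are $z+1\ge q+2$ inliers with diversity $H$, while two inliers that are not flags are at distance $1$. Hence a correct output contains a flag if and only if $i\notin I$. \qed
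\end{proof}

\begin{theorem}\label{thm:twopass}
For $t=z\ge2$ and any fixed $c<4$, a two-pass $c$-approximation algorithm requires $\Omega(n/z)$ bits.
\end{theorem}
\begin{proof}
We use core points and flags as before, with $c(1+\kappa)<4-2\kappa$. For $j,u\in[N]$, the core contains a set $D_{j,u}$ of $z$ decoys and blocks $P_u$, $Q_j$ and $Y_j$. The decoys in $D_{j,u}$ are close to $P_u$ and $Q_j$, and far from $Y_j$. Unit edges join a flag $f_j$ to all sets $D_{j,u}$, and a flag $f'_j$ to $Y_j$. Thus $d(f_j,f'_j)=4-2\kappa$.

Three players hold independent uniformly random inputs, and stream in the following order.
\begin{itemize}
\item Alice holds $I\subseteq[N]$, and streams $P_u$ for $u\in I$.
\item Bob holds $\varphi:[N]\to[N]$, and streams $D_{j,\varphi(j)}$ for all $j$.
\item Carol holds $i\in[N]$, and streams $Y_i$, $f_i$, $f'_i$ and all $Q_j$ with $j\ne i$.
\end{itemize}
There are $O(Nz)$ points. Both flags have score $1$, and all core points outside $D_{i,\varphi(i)}$ have score $1-\kappa$. If $\varphi(i)\in I$, the points of $D_{i,\varphi(i)}$ also have score $1-\kappa$, so both flags are outliers. Otherwise these points have score $1+\kappa$, because $t\ge2$, and they are the outliers. Then $\ell\ge4-2\kappa$, and no two core inliers are far. Hence a correct output contains a flag if and only if $\varphi(i)\notin I$.

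We conclude with a pointer-chasing argument in the style of \cite{NW}. Fix the random bits of an $s$-bit algorithm so that it succeeds with probability at least $2/3$ on these inputs. Let $M_1$ and $M_2$ be its states after Alice's and Bob's parts of the first pass, and let $M_3$ be its state after Alice's part of the second pass. Then $M_1$ is a function of $I$, $M_2$ of $(M_1,\varphi)$, and $M_3$ of $(M_2,i,I)$. Put $Z=(M_1,M_2,i,M_3)$. The output is a function of $Z$ and $\varphi$.

The pairs $(I,\varphi)$ consistent with a value of $Z$ form a product set. So, given $Z$, the variables $I$ and $\varphi$ are independent, and $\varphi$ has the same law as given $(M_1,M_2)$. The entropy of $\varphi$ given $(M_1,M_2)$ is at least $N\log_2N-s$. By subadditivity and Pinsker's inequality, the law of $\varphi(i)$ given $Z$ has expected total variation distance at most $\sqrt{s/N}$ from the uniform law. Likewise, the entropy of $I$ given $Z$ is at least $N-3s$. Hence the biases
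\[
\beta_Z(u)=\bigl|\Pr[u\in I\mid Z]-\tfrac12\bigr|
\]
have mean at most $\sqrt{3s/N}$, over $Z$ and a uniform $u\in[N]$. The output therefore decides whether $\varphi(i)\in I$ with probability at most
\[
\tfrac12+\mathbb E\bigl[\beta_Z(\varphi(i))\bigr]\le\tfrac12+\sqrt{s/N}+\sqrt{3s/N}.
\]
This is at least $2/3$ only if $s=\Omega(N)$. \qed
\end{proof}

Together with Theorems~\ref{thm:two} and~\ref{thm:three}, the results of this section establish every entry of Table~\ref{tab}. We have not shown that the dependence of the memory on $k$, $z$ and $t$ is optimal.

\end{document}
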